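# Successive abs-linearization need not converge for sparse elliptic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether successive abs-linearization converges as a whole sequence for $L^1$-penalized elliptic control problems with a polynomial nonlinearity. In general it does not. We consider $-\Delta y+c(x)y^3=u+f$ on the unit ball of $\mathbb R^3$, with a fixed radial cut-off function $c$ and sufficiently large cost parameters. Given a bounded simply connected planar domain, we construct a smooth source and a smooth desired state for which the set of optimal controls is homeomorphic to the boundary of that domain. For an open set of starting points and every sufficiently large penalty factor, the iterates accumulate at every optimal control. In particular, the Kurdyka–Łojasiewicz property fails at every solution.

**Keywords:** abs-linearization; proximal gradient method; sparse control; Kurdyka–Łojasiewicz property

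**Mathematics Subject Classifications:** 49J52; 65K10; 49M41; 35J61

## 1. Introduction and motivation

For a semialgebraic objective on $\mathbb R^n$, a bounded sequence generated by the proximal gradient method with a small constant step size has a limit. This follows from the Kurdyka–Łojasiewicz (KL) property [1]. The classical counterexamples for smooth objectives [2, 3] contain a spiral valley, which is written into the objective by means of a flat oscillating function. One does not expect such behaviour from a model built of polynomials and the absolute value.

Walther, Weiß, Griewank and Schmidt [4] extended successive abs-linear minimization (SALMIN) to function spaces and studied weak cluster points of its iterates. Their model problem is a sparse control problem of the type considered in [5, 6], posed on a domain $\Omega\subset\mathbb R^3$. With the Laplacian and a monotone cubic nonlinearity it reads

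$$
\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}
\quad\text{s.t.}\quad -\Delta y+cy^3=u+f,\quad y\in H_0^1(\Omega). \tag{1}
$$

Does the whole SALMIN sequence converge for (1)? For a large penalty factor it does if $c=0$, if $\beta=0$, or if the problem is discretized, see Remark 2.2. Thus neither the nonlinearity, nor the $L^1$-term, nor the infinite dimension is an obstacle on its own.

For (1), SALMIN is a proximal gradient method. The function space theory of such methods yields stationarity conditions for weak cluster points [7, 8]. Convergence of the iterates, or convergence rates, are obtained by assuming a growth condition or an inequality of Łojasiewicz type [7, 9–11]. On the negative side, nonconvergent bounded solutions are known for parabolic equations with specially constructed nonanalytic nonlinearities [12, 13].

The closest work we know is that of Park and Pego [14] on the nonlocal equation $u_t=-g(u)+\int g(u)$. For piecewise linear or cubic $g$, solutions with finitely many values converge, whereas others need not. Their examples use a nonconvex integrand and specially prepared initial values, and they are highly unstable. In (1), the nonsmooth term is convex, and the smooth part is analytic with a Fredholm Hessian. As for solution sets, Pighin [15] constructed semilinear control problems with at least two global minimizers.

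We prove two results for the unit ball, a fixed radial cut-off $c$, all sufficiently large $\alpha$, and all $\beta$ that are sufficiently large in terms of $\alpha$. Only $f,y_d\in C_c^\infty(\Omega)$ are varied.

* Every nonempty compact subset of the two-sphere is homeomorphic to the solution set of some problem (1) (Theorem 4.3).
* The boundary of any bounded simply connected planar domain can be realized as a solution set that is also the cluster set of SALMIN, for an open set of starting points and all sufficiently large penalty factors (Theorem 5.3).

The construction exploits that a simultaneous change of $f$ and $y_d$ moves the kink of the $L^1$-term and changes nothing else. We first produce a radial problem with a whole sphere of optimal controls. We then move the kink until each of these controls crosses it in at most one tiny spot. The depth of the crossing can be prescribed as a function on the sphere, and it determines the landscape seen by the iterates. As landscape we use a spiral valley in the spirit of [2, 3], transported by a conformal map. That boundaries of simply connected domains are the limit sets of flows on the sphere goes back to Vinograd, see [16].

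Section 2 fixes the setting. The radial problem is built in Section 3, and the kink is moved in Section 4. Section 5 analyzes the iterates, and Section 6 names some open cases.

## 2. The considered problem and the iteration

Let $B_r\subset\mathbb R^3$ be the open ball of radius $r$ about $0$, and put $\Omega=B_1$ and $\mathbb S=\partial\Omega$. We write $x=r\vartheta$ with $r=|x|$ and $\vartheta\in\mathbb S$. The norm and scalar product of $H=L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_p$ is the $L^p$-norm. Let $A=-\Delta$ on $Y=H^2(\Omega)\cap H_0^1(\Omega)$. This space embeds compactly into $C(\bar\Omega)$. Throughout, $c\in C_c^\infty(B_{1/2})$ is a fixed radial function with $0\le c\le1$ and $c=1$ on $B_{1/3}$.

For $\bar y\in L^\infty(\Omega)$ and $w\in H$, the monotone equation

$$
A\eta+c\,[(\bar y+\eta)^3-\bar y^3]=w \tag{2}
$$

has a unique solution $\eta=\eta(\bar y,w)\in Y$. The maximum principle gives $|(A+W)^{-1}g|\le A^{-1}|g|$ for bounded $W\ge0$, and hence $|\eta|\le A^{-1}|w|$. By the implicit function theorem, $\eta:L^\infty\times H\to Y$ is smooth, and each of its derivatives is bounded on bounded sets. For fixed $\bar y$, weak convergence of $w$ implies uniform convergence of $\eta$.

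With $S=\eta(0,\cdot)$, the reduced objective of (1) is

$$
\varphi=\varphi_1+\beta\|\cdot\|_1,\qquad \varphi_1(u)=\tfrac12\|S(u+f)-y_d\|^2+\tfrac\alpha2\|u\|^2 .
$$

We put $\partial\varphi=\nabla\varphi_1+\beta\,\partial\|\cdot\|_1$. A point $u$ is first-order minimal exactly if $0\in\partial\varphi(u)$.

The abs-linearization is $\varphi_{loc}(u;v)=\varphi_1(u)+\varphi_1'(u)v+\beta\|u+v\|_1$. Given $u_0\in H$ and $q^0,\tau>0$, SALMIN [4, Algorithm 1] computes

$$
\Delta u_k=\operatorname*{arg\,min}_{v\in H}\ \varphi_{loc}(u_k;v)+\tfrac12(1+\tau)q^k\|v\|^2 . \tag{3}
$$

If the step decreases $\varphi$, it sets $u_{k+1}=u_k+\Delta u_k$ and

$$
q^{k+1}=\max\Big\{q^k,\ \frac{|\varphi(u_{k+1})-\varphi_{loc}(u_k;\Delta u_k)|}{\|\Delta u_k\|^2}\Big\}.
$$

Otherwise the step is rejected and the penalty factor is increased. If $\Delta u_k=0$, the method stops, and we continue the sequence as a constant. The following facts are standard.

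**Lemma 2.1 (Basic properties):** *For each bounded set $U\subset H$ there is $L\ge\alpha$ such that the following holds for $u_0\in U$, $q^0\ge L$ and $\tau>0$. With $\Phi=\varphi/\alpha$ and $t=\alpha/((1+\tau)q^0)\le1$,*

$$
\Phi(u_k)-\Phi(u_{k+1})\ge\frac{\|u_{k+1}-u_k\|^2}{2t},\qquad
\operatorname{dist}(0,\partial\Phi(u_{k+1}))\le\frac{2\|u_{k+1}-u_k\|}{t}. \tag{4}
$$

*The sequence $\{u_k\}$ is relatively compact in $H$, and its cluster points are first-order minimal.*

**Proof:** The set $\{\varphi\le\sup_U\varphi\}$ lies in a ball of some radius $R$ about $0$. Choose $L\ge\alpha$ such that, on the ball of radius $R+1$, the gradient $\nabla\varphi_1$ is $L$-Lipschitz and $\|\nabla\varphi_1\|+\beta|\Omega|^{1/2}\le L$.

Suppose that $u_k$ lies in this level set and $q^k=q^0$, and put $Q=(1+\tau)q^0$. The optimality condition of (3) gives $\|\Delta u_k\|\le L/Q\le1$. Strong convexity gives $\varphi_{loc}(u_k;\Delta u_k)\le\varphi(u_k)-Q\|\Delta u_k\|^2$, and the model error is at most $\frac L2\|\Delta u_k\|^2$. Hence a nonzero step is accepted, $q^{k+1}=q^0$, and the first inequality holds. The second follows from

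$$
g_{k+1}:=\nabla\varphi_1(u_{k+1})-\nabla\varphi_1(u_k)-Q\Delta u_k\in\partial\varphi(u_{k+1}).
$$

Since $\varphi\ge0$, we have $g_k\to0$. The adjoint states $p_k=\nabla\varphi_1(u_k)-\alpha u_k$ are bounded in $Y$, and $\alpha u_k=\operatorname{soft}_\beta(g_k-p_k)$, where $\operatorname{soft}_\beta(z)=\operatorname{sign}(z)(|z|-\beta)_+$. This gives compactness, and passing to the limit gives first-order minimality. ■

**Remark 2.2 (Three convergent cases):** The functional $\Phi$ has the KL property at $\bar u$ if

$$
\Theta'(\Phi(u)-\Phi(\bar u))\operatorname{dist}(0,\partial\Phi(u))\ge1
$$

for all $u$ near $\bar u$ with $\Phi(u)>\Phi(\bar u)$. Here $\Theta$ is some continuous concave function on an interval $[0,\epsilon)$ with $\Theta(0)=0$ and a continuous positive derivative on $(0,\epsilon)$. A sequence satisfying (4) converges if the KL property holds at one of its strong cluster points, see [1] and, for Hilbert spaces, [9].

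This covers three cases. For $c=0$ the objective is strongly convex. For $\beta=0$ it is analytic with Hessian $\alpha I$ plus a compact operator, so the Łojasiewicz–Simon inequality holds [17, 18]. For piecewise constant controls on a fixed mesh and a Galerkin approximation of the state, it is semialgebraic.

## 3. Generating a sphere of optimal controls

With $r_0=3/4$, we use the shells

$$
D=\{|r-r_0|\le\tfrac1{32}\},\qquad D'=\{|r-r_0|\le\tfrac1{16}\},\qquad \omega=\{|r-r_0|<\tfrac18\}.
$$

Let $H_\omega\subset H$ consist of the functions vanishing outside $\omega$. Fix a radial $\zeta\in C_c^\infty(\Omega\setminus\bar B_{1/2})$ with $0\le\zeta\le1$ and $\{\zeta=1\}=\bar\omega$, and put $\Lambda=\beta/\alpha$.

**Lemma 3.1 (Moving the kink):** *Let $\bar y,P\in C_c^\infty(B_{1/4})$ be radial, and let $a\in C^\infty(\Omega)$ vanish outside $\omega$. For the data*

$$
f=A\bar y+c\bar y^3+a,\qquad y_d=\bar y-\alpha A(P+a-\Lambda\zeta), \tag{5}
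$$

*the functional $w\mapsto\varphi(w-a)/\alpha$ differs by a constant from $\Phi_a=J+G_a$. Here, with $\eta=\eta(\bar y,w)$,*

$$
J(w)=\tfrac12\|w\|^2+K(w),\qquad K(w)=\tfrac1{2\alpha}\|\eta\|^2+\langle AP,\eta\rangle,
$$

$$
G_a(w)=\Lambda\int_\Omega\big(|w-a|-\zeta\,(w-a)\big)\,dx .
$$

**Proof:** The state belonging to $u=w-a$ is $\bar y+\eta$. Since $c=0$ on the support of $a-\Lambda\zeta$, we have $\langle A(a-\Lambda\zeta),\eta\rangle=\langle a-\Lambda\zeta,w\rangle$. Now expand the two squares in $\varphi$. The terms $\pm\alpha\langle a,w\rangle$ cancel. ■

The data (5) belong to $C_c^\infty(\Omega)$. The integrand of $G_a$ equals $2\Lambda(a-w)_+$ on $\omega$. Elsewhere it is independent of $a$ and at least $\Lambda(1-\zeta)|w|$. Thus $G_a$ is nonnegative and nondecreasing in $a$.

The functional $K$ is $O(3)$-invariant, bounded below and weakly sequentially continuous. Its gradient

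$$
p(w)=\big(A+3c(\bar y+\eta)^2\big)^{-1}(\eta/\alpha+AP) \tag{6}
$$

is a smooth map $H\to Y$, bounded and Lipschitz on bounded sets.

A large $\Lambda$ will essentially confine $w$ to $H_\omega$, so we first study $J$ on this subspace. For $\xi\in\mathbb R^3$ let

$$
d_\xi(x)=\frac{\xi\cdot x}{4\pi}\,(1-|x|^{-3}).
$$

Differentiating the Green function of the ball gives $-\xi\cdot\nabla(A^{-1}g)(0)=\int d_\xi g$ for every $g\in H$ that is bounded near $0$.

Fix $n\in\mathbb S$, and put $\kappa=\|d_n\|_{L^2(\omega)}$ and $b_\xi=\kappa^{-1}d_\xi1_\omega$. The map $\xi\mapsto b_\xi$ is a linear isometry. We denote its adjoint by $w\mapsto\xi(w)\in\mathbb R^3$ and set

$$
X=\{w\in H:\ \xi(w)\in\mathbb Rn\}.
$$

We call $w$ *normalized* if $\xi(w)\in[0,\infty)n$. Every $w$ can be normalized by a rotation.

Let $\mathcal F$ be the class of $O(3)$-invariant functionals $F=\frac12\|\cdot\|^2+K_F$ on $H_\omega$ such that $K_F$ is $C^2$, bounded below and weakly sequentially continuous. We write $F_j\to F$ if the $K_{F_j}$ have a common lower bound and $F_j-F$ tends to zero, together with its first two derivatives, uniformly on bounded sets. We will use the following compactness property repeatedly.

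**(C)** Every minimizing sequence of $F\in\mathcal F$ has a strongly convergent subsequence.

Indeed, a subsequence converges weakly to a minimizer, and convergence of the values forces convergence of the norms. The same argument applies to $\Phi_a$ on $H$.

**Definition 3.2 (Spherical functionals):** A functional $F\in\mathcal F$ is *$\varepsilon$-spherical* if it has exactly one normalized global minimizer $w$, this minimizer satisfies $s:=|\xi(w)|>0$ and $\|w/s-b_n\|<\varepsilon$, and $F''(w)$ is coercive on $X\cap H_\omega$.

**Lemma 3.3 (Persistence):** *If $F_j\to F$ and $F$ is $\varepsilon$-spherical, then so is $F_j$ for large $j$.*

**Proof:** Normalized minimizers of the $F_j$ are bounded and form a minimizing sequence for $F$. By (C), they converge to the normalized minimizer $w$ of $F$. For large $j$, the Hessians $F_j''$ are uniformly coercive on $X\cap H_\omega$ in a fixed ball about $w$. This gives uniqueness and the remaining properties. ■

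The next lemma records two effects of the cubic term. Part (a) rests on the classical Keller–Osserman bound [19].

**Lemma 3.4 (Absorption):** *Let $w\in H_\omega$ and $\|\bar y\|_\infty\le1$.*

*(a) One has $|\eta(\bar y,w)(0)|\le18$. Moreover, $\eta(\bar y,w)$ is bounded in $C^1(\bar B_{1/4})$ and $S(w)$ is bounded in $C^4(\bar B_{1/4})$, independently of $\bar y$ and $w$. As maps into these spaces, $\eta$ and $S$ are smooth, with derivatives bounded on bounded sets.*

*(b) The vector $\mu(w)=-\kappa^{-1}\nabla S(w)(0)$ satisfies $|\mu(w)|<\|w\|$ for $w\ne0$.*

**Proof:** (a) The nonlinearity in (2) is increasing in $\eta$. On $B_{1/3}$ it equals $\eta\,(\eta^2+3\bar y\eta+3\bar y^2)$, and the second factor is at least $\eta^2/4$. The function $z=2/(\frac19-r^2)$ satisfies $\Delta z\le z^3/4$ and blows up at $\partial B_{1/3}$. By comparison, $|\eta|\le z$ there. The other assertions follow from interior elliptic estimates for (2) and for its derivatives with respect to $(\bar y,w)$, because $w$ vanishes on $B_{1/2}$.

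(b) Assume $\mu(w)\neq0$, and put $e=\mu(w)/|\mu(w)|$ and $y=S(w)$. Let $\tilde y$ be the reflection of $y$ in the plane $e^\perp$. Let $y_o=(y-\tilde y)/2$, and define $w_o$ in the same way. Then

$$
Ay_o+Wy_o=w_o,\qquad W=c\,(y^2+y\tilde y+\tilde y^2)\ge cy_o^2 .
$$

Kato's inequality and the maximum principle on the half ball $\{e\cdot x>0\}$ give

$$
|y_o|\le A^{-1}\big[\operatorname{sign}(e\cdot x)\,(|w_o|-c|y_o|^3)\big]
$$

on that half ball. Both sides vanish at $0$. Differentiating there in the direction $e$ yields

$$
\kappa|\mu(w)|\le\int|d_e|\,(|w_o|-c|y_o|^3)\le\kappa\|w\|-\int c\,|d_e|\,|y_o|^3 .
$$

The last integral is positive because $\partial_ey_o(0)\ne0$. ■

**Proposition 3.5 (Symmetry breaking):** *For each $\varepsilon>0$ there are radial $\bar y,P\in C_c^\infty(B_{1/4})$ such that $J|_{H_\omega}$ is $\varepsilon$-spherical for all sufficiently large $\alpha$.*

**Proof:** *Step 1: a pitchfork bifurcation.* Put $\lambda=(18/\kappa)^2$. For $|\delta|\le1$ and $y=S(w)$, consider

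$$
F_\delta(w)=\tfrac12\|w\|^2+\lambda y(0)^2-\frac{1+\delta}{4\kappa^2}\,\Delta(y^2)(0).
$$

By Lemma 3.4(a), $F_\delta\in\mathcal F$. Since $\Delta y=y^3$ near $0$,

$$
F_\delta(w)=\tfrac12\|w\|^2-\frac{1+\delta}2|\mu(w)|^2+y(0)^2\Big(\lambda-\frac{1+\delta}{2\kappa^2}y(0)^2\Big),
$$

and the last term is nonnegative. By Lemma 3.4(b), the origin is the only minimizer of $F_0$. By (C), all minimizers of $F_\delta$ tend to $0$ as $\delta\to0$.

Write elements of $X\cap H_\omega$ as $sb_n+v$ with $\xi(v)=0$. The identity $y=A^{-1}(w-cy^3)$ gives

$$
e\cdot\mu(w)=e\cdot\xi(w)-\kappa^{-1}\int c\,d_e\,y^3,\qquad e\in\mathbb S. \tag{7}
$$

As $(A^{-1}b_n)(0)=0$, the quadratic form $F_\delta''(0)$ equals

$$
-\delta s^2+\|v\|^2+2\lambda\,(A^{-1}v)(0)^2 .
$$

Hence, near the origin, $F_\delta(sb_n+v)$ is strongly convex in $v$ and has a minimizer $v(s,\delta)$ that depends smoothly on $(s,\delta)$. Since $F_\delta$ is even and the form has no mixed term, $v(s,\delta)$ is odd in $s$ and of order $O(s^3)$. The reduced function $g_\delta(s)=F_\delta(sb_n+v(s,\delta))$ is therefore even and equals $F_\delta(sb_n)+O(s^6)$.

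The state $S(sb_n)=sA^{-1}b_n+O(s^3)$ is axisymmetric and odd under reflection in $n^\perp$. It thus vanishes at $0$, and (7) gives

$$
\mu(sb_n)=\big(s-\gamma s^3+O(s^5)\big)n,\qquad \gamma=\kappa^{-1}\int c\,d_n\,(A^{-1}b_n)^3 .
$$

By the strong maximum principle on a half ball, $A^{-1}b_n$ has the sign of $d_n$, so $\gamma>0$. Consequently,

$$
g_\delta'(s)/s=-\delta+4(1+\delta)\gamma s^2+O(s^4).
$$

This function is smooth in $(s,\delta)$ and has a positive $s$-derivative on an interval $(0,s_0)$ independent of small $\delta$. For small $\delta>0$ it has exactly one zero $s_\delta$ in that interval, with $s_\delta\to0$ as $\delta\to0$, and $g_\delta''(s_\delta)>0$. Since $g_\delta''(0)<0$, the only normalized minimizer is $s_\delta b_n+v(s_\delta,\delta)$. The Hessian there is coercive on $X\cap H_\omega$, because its $v$-block is coercive and its Schur complement is $g_\delta''(s_\delta)$. We fix $\delta>0$ so small that $F_\delta$ is $\varepsilon$-spherical.

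*Step 2: a smooth potential.* The mean of a function $g$ over $\partial B_r$ is $g(0)+r^2\Delta g(0)/6+O(r^4\|g\|_{C^4})$. Choose radial $\rho_0,\rho_1\in C_c^\infty(B_{1/4}\setminus\{0\})$ with

$$
\int\rho_0=\lambda,\qquad\int\rho_1=0,\qquad\frac16\int r^2\rho_1=-\frac{1+\delta}{4\kappa^2},
$$

and put $V_j(x)=j^3\rho_0(jx)+j^5\rho_1(jx)$. In the norm of $C^4(\bar B_{1/4})^*$, the $V_j$ converge to the functional $g\mapsto\lambda g(0)-\frac{1+\delta}{4\kappa^2}\Delta g(0)$. By Lemmas 3.3 and 3.4(a), we can fix $V=V_j$ such that

$$
F(w)=\tfrac12\|w\|^2+\int V\,S(w)^2
$$

is $\varepsilon$-spherical.

*Step 3: realization by the data.* Let $\chi_V\in C_c^\infty(B_{1/4}\setminus\{0\})$ be radial, with $0\le\chi_V\le1$ and $\chi_V=1$ on the support of $V$. For $N\geq 1$ set

$$
\bar y=N^{-1/2}\chi_V\cos(Nr),\qquad P=-\tfrac23N^{1/2}V\cos(Nr).
$$

For $w\in H_\omega$, testing (2) with $P$ gives

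$$
\langle AP,\eta\rangle=\int V\eta^2+\int V\cos(2Nr)\,\eta^2-\int3P\bar y^2\eta-\int P\eta^3 .
$$

As $N\to\infty$, the functions $\bar y$ and $P\bar y^2$ tend to zero uniformly. One integration by parts shows that $V\cos(2Nr)$ and $P$ tend to zero in $C^1(\bar B_{1/4})^*$. By Lemma 3.4(a), the right-hand side is thus bounded uniformly in $N$ and $w$, and $J|_{H_\omega}\to F$ whenever $N,\alpha\to\infty$. By Lemma 3.3, $J|_{H_\omega}$ is $\varepsilon$-spherical once both $N$ and $\alpha$ exceed some threshold. Fix such an $N$. ■

We now return to the whole space $H$. Fix a smooth radial $\zeta_1$ that is positive on $\omega$ and zero elsewhere, and put

$$
a_0=-\Lambda\zeta_1,\qquad E_a=\Phi_a-\min\Phi_{a_0},\qquad e(w)=\xi(w)/|\xi(w)| .
$$

For $a\ge a_0$ one has $E_a\ge E_{a_0}\ge0$.

**Proposition 3.6 (The radial problem):** *There are $\bar y$, $P$ and $\alpha_0$ with the following property. For each $\alpha\ge\alpha_0$ there is $\beta_0(\alpha)$ such that for $\beta\ge\beta_0(\alpha)$:*

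*(i) The global minimizers of $\Phi_{a_0}$ form a continuous family $w^e$, $e\in\mathbb S$, with $\xi(w^e)=s_*e$ for some $s_*>0$.*

*(ii) On $D'$ one has $w^e=-p(w^e)$ and $w^e\ge a_0+1$. The function $m(r)=w^e(re)$ is independent of $e$ and smooth for $|r-r_0|<1/16$. For some $C$,*

$$
C^{-1}|\vartheta-e|^2\le w^e(r\vartheta)-m(r)\le C|\vartheta-e|^2\quad\text{on }D. \tag{8}
$$

*(iii) There are $E_*,\sigma,\varrho>0$ such that the following holds for all $a\ge a_0$ as in Lemma 3.1. If $E_a(w)\le E_*$, then $|\xi(w)|\ge s_*/2$. Moreover, with $e=e(w)$,*

$$
\sigma\|w-w^e\|^2\le2E_{a_0}(w), \tag{9}
$$

*and for all $v\in H_\omega$ with $\xi(v)=0$ and $\|v\|\le\varrho$,*

$$
E_a(w)\le2E_a(w^e+v)+\frac1{2\sigma}\operatorname{dist}(0,\partial\Phi_a(w))^2 . \tag{10}
$$

**Proof:** Apply Proposition 3.5 with an absolute constant $\varepsilon\le1$ specified below, and take $\alpha_0\ge1/\varepsilon$ large enough. Fix $\alpha\ge\alpha_0$, and let $\hat w$ be the normalized minimizer of $J|_{H_\omega}$.

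We first show that normalized minimizers $w_\Lambda$ of $\Phi_{a_0}$ tend to $\hat w$ as $\Lambda\to\infty$. The functions $\max(\hat w,a_0)$ tend to $\hat w$, and $G_{a_0}$ vanishes on them. Hence $\limsup\Phi_{a_0}(w_\Lambda)\le J(\hat w)$. It follows that $w_\Lambda$ is bounded and $\int(1-\zeta)|w_\Lambda|\to0$. Each weak cluster point therefore lies in $H_\omega$ and equals $\hat w$. Convergence of the norms follows as in (C).

Next we establish convexity in the directions of $X$. For $Z=\{\zeta\le1-\epsilon\}$ with small $\epsilon>0$, the Hessian $J''(\hat w)$ is coercive on $\{v\in X:v1_Z=0\}$. Otherwise, letting $\epsilon\to0$, we would find unit vectors $v_j\rightharpoonup v\in X\cap H_\omega$ with $\limsup J''(\hat w)[v_j,v_j]\le0$. Since $K''(\hat w)$ is compact, this would give $1-\|v\|^2+J''(\hat w)[v,v]\le0$, which is impossible. Fix such an $\epsilon$.

For $v\in X$ put $v'=v-v1_Z\in X$. Since $p'(w)$ maps $H$ boundedly into $L^\infty$,

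$$
|K''(w)[v,v]-K''(w)[v',v']|\le C\|v\|\,\|v1_Z\|_1
$$

for $w$ near $\hat w$. By continuity and Young's inequality, there are $\sigma\in(0,1]$ and $\varrho,C_1>0$, independent of $\Lambda$, such that

$$
J''(w)[v,v]\ge2\sigma\|v\|^2-2C_1\|v1_Z\|_1^2
$$

for $v\in X$ and $w$ in the ball $\mathcal B$ of radius $2\varrho$ about $\hat w$. As $G_a$ is convex, all $w,w'\in X\cap\mathcal B$ and $g\in\partial\Phi_a(w)$ satisfy

$$
\Phi_a(w')\ge\Phi_a(w)+\langle g,w'-w\rangle+\sigma\|w'-w\|^2-C_1\|(w'-w)1_Z\|_1^2 . \tag{11}
$$

Let $C_2$ bound $\|p\|_\infty$ on a ball about $0$ containing $\mathcal B$. Take $\Lambda\ge1$ so large that $\Lambda\epsilon\ge C_2+1$, that $a_0\le-C_2-1$ on $D'$, and that all normalized minimizers satisfy $\|w_\Lambda-\hat w\|<\varrho$, $\xi(w_\Lambda)\neq0$ and $\|w_\Lambda/|\xi(w_\Lambda)|-b_n\|<\varepsilon$. Comparing $w$ with $w-w1_Z$ gives

$$
\|w1_Z\|_1\le E_{a_0}(w)\qquad\text{for }w\in\mathcal B. \tag{12}
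$$

(i) By (12), normalized minimizers vanish on $Z$. By (11) there is only one, which we call $w^n$. It is invariant under all orthogonal maps fixing $n$, and the $w^e$ are its rotations.

(ii) On $\omega$, the optimality condition says that $w^e+p(w^e)\ge0$, with equality where $w^e>a_0$. Thus $w^e\ge-C_2\ge a_0+1$ on $D'$, and $w^e=-p(w^e)$ there. By (2) and (6), $\Delta^2w^e+w^e/\alpha=0$ in the interior of $D'$, so $w^e$ is smooth there.

Since $b_e$ is harmonic in $\omega$, the function $v=w^e/s_*-b_e$ solves $\Delta^2v+v/\alpha=-b_e/\alpha$. Interior estimates give $\|v\|_{C^2(D)}\le C(\|v\|+1/\alpha)\le2C\varepsilon$ with an absolute constant $C$. By axial symmetry, the tangential gradient of $v$ vanishes at $re$. Hence $|v(r\vartheta)-v(re)|\le C'\varepsilon|\vartheta-e|^2$ with an absolute constant $C'$. On the other hand,

$$
b_e(r\vartheta)-b_e(re)=\frac{r^{-2}-r}{8\pi\kappa}\,|\vartheta-e|^2 .
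$$

This proves (8) if $\varepsilon$ is small enough.

(iii) By (C), there is $E_*\le1/(2C_1)$ such that every normalized $w$ with $E_{a_0}(w)\le E_*$ lies in $\mathcal B$ and has $|\xi(w)|\ge s_*/2$. Rotating $w$ and $a$, we may assume $e=n$. Applying (11) to $\Phi_{a_0}$ at $w^n$ with $g=0$, and using (12), gives (9). Applying it to $\Phi_a$ at $w$ with $w'=w^n+v$ gives

$$
E_a(w^n+v)\ge E_a(w)-\frac{\|g\|^2}{4\sigma}-C_1E_a(w)^2
$$

for every $g\in\partial\Phi_a(w)$. This implies (10). ■

## 4. Prescribing a landscape on the sphere

From now on, $\alpha\ge\alpha_0$, $\beta\ge\beta_0(\alpha)$ and the objects of Proposition 3.6 are fixed.

**Definition 4.1 (Admissible heights):** A nonnegative $h\in C^\infty(\mathbb S)$ is *admissible* if the supremum and the Lipschitz constant of $\sqrt h$ are at most $\nu$.

The number $\nu\in(0,1]$ will be decreased finitely many times, depending only on the fixed objects. Unless stated otherwise, constants depend on neither $h$ nor $\nu$.

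Fix a smooth radial $\chi$ supported in $D$, with $0\le\chi\le1$ and $\chi=1$ for $|r-r_0|\le1/64$. To an admissible $h$ we assign the kink

$$
a=(1-\chi)\,a_0+\chi\,\big[m(r)-(r-r_0)^2+h(\vartheta)\big] \tag{13}
$$

and the data (5). By Proposition 3.6(ii), the bracket is at least $a_0$ on $D$. Thus $a\ge a_0$, and $a$ does not exceed the bracket on $D$.

**Proposition 4.2 (Energy and height):** *There is $C_*\ge1$ such that, for small $\nu$ and all admissible $h$:*

*(a) For each $e\in\mathbb S$ there is $\tilde w^e$ with $\xi(\tilde w^e)=s_*e$ and $E_a(\tilde w^e)\le C_*h(e)^{7/2}$.*

*(b) If $E_a(w)\le E_*$ and $e=e(w)$, then*

$$
C_*^{-1}h(e)^{7/2}\le E_a(w)\le C_*h(e)^{7/2}+C_*\operatorname{dist}(0,\partial\Phi_a(w))^2 . \tag{14}
$$

**Proof:** Admissibility gives

$$
\tfrac12h(e)-\nu^2|\vartheta-e|^2\le h(\vartheta)\le2h(e)+2\nu^2|\vartheta-e|^2 .
$$

Combine this with (8) and $|x-r_0e|^2=(r-r_0)^2+rr_0|\vartheta-e|^2$. For small $\nu$ we obtain

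$$
\tfrac12h(e)-C|x-r_0e|^2\le a-w^e\le2h(e)-C^{-1}|x-r_0e|^2\quad\text{on }D. \tag{15}
$$

Where $\chi<1$, the lower bound holds after enlarging $C$, since $|x-r_0e|\ge1/64$ and $a\ge a_0$ there. Integrating in three dimensions, we see that $z^e=(a-w^e)_+1_D$ satisfies

$$
C^{-1}h(e)^{7/2}\le\|z^e\|^2\le Ch(e)^{7/2}. \tag{16}
$$

By symmetry, a fixed multiple $\tilde b_\xi$ of $b_\xi1_{D'\setminus D}$ satisfies $\xi(\tilde b_\xi)=\xi$ for all $\xi$. Put $v=z^e-\tilde b_{\xi(z^e)}$ and $\tilde w^e=w^e+v$. Then $\xi(v)=0$ and $\|v\|\le C\|z^e\|$. For small $\nu$ we also have $\|v\|\le\varrho$ and $\|\tilde b_{\xi(z^e)}\|_\infty\le1$. Hence $\tilde w^e\ge a$ on $D'$, and therefore $G_a(\tilde w^e)=G_{a_0}(w^e)$. The gradient $\nabla J(w^e)$ vanishes on $D'$, which contains the support of $v$. Consequently,

$$
E_a(\tilde w^e)=J(w^e+v)-J(w^e)\le C\|v\|^2 .
$$

This proves (a). Together with (10), it also proves the upper bound in (14).

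For the lower bound, (9) gives

$$
E_a(w)\ge\int_D\Big(\frac\sigma2(w-w^e)^2+2\Lambda\min\{(a-w)_+,\,a-a_0\}\Big)\,dx .
$$

Where $z^e>0$, we have $a-a_0\ge z^e$, and either $w-w^e\ge z^e/2$ or $a-w\ge z^e/2$. For small $\nu$ we have $z^e\le1$, so the integrand is at least $\sigma(z^e)^2/8$. Now apply (16). ■

This already determines the optimal controls.

**Theorem 4.3 (Solution sets):** *Let $\Omega$ and $c$ be as in Section 2, $\alpha\ge\alpha_0$ and $\beta\ge\beta_0(\alpha)$. For every nonempty compact $\mathcal K\subset\mathbb S$ there are $f,y_d\in C_c^\infty(\Omega)$ such that the set of globally optimal controls of (1) is homeomorphic to $\mathcal K$. More precisely, if $h$ is admissible with zero set $\mathcal K$, this set is $\{w^e-a:e\in\mathcal K\}$.*

**Proof:** Such an $h$ exists: take a small multiple of $g^2$, where $g$ is smooth with zero set $\mathcal K$. We know that $E_a\ge0$. If $E_a(w)=0$, then (9) and (14) give $w=w^e$ with $e=e(w)\in\mathcal K$. Conversely, for $e\in\mathcal K$, Proposition 4.2(a) gives $E_a(\tilde w^e)=0$, and hence $\tilde w^e=w^e$. The map $e\mapsto w^e$ is continuous and injective on a compact set. ■

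Estimate (14) describes the landscape only up to constant factors, so it cannot exclude spurious first-order minimal points. For that we use a Noether-type identity. An *infinitesimal rotation* is an operator $\mathcal R=(\xi\times x)\cdot\nabla$ with $\xi\in\mathbb R^3$. It acts on functions on $\Omega$ and on $\mathbb S$.

**Lemma 4.4 (Balance of torques):** *There is $C_\sharp$ such that the following holds for small $\nu$ and admissible $h$. Suppose that $0\in\partial\Phi_a(w)$ and $E_a(w)\le E_*$, and that $e=e(w)$ satisfies $h(e)>0$ and $E_a(w)\le2C_*h(e)^{7/2}$. Then no infinitesimal rotation $\mathcal R$ has $\mathcal Rh>0$ throughout the cap*

$$
\{\vartheta\in\mathbb S:\ |\vartheta-e|\le C_\sharp\sqrt{h(e)}\}. \tag{17}
$$

**Proof:** Put $u=w-a$ and $p=p(w)$. There is a function $\varsigma$ with $|\varsigma|\le1$ and $\varsigma u=|u|$ such that

$$
\nabla J(w)=w+p=\Lambda(\zeta-\varsigma). \tag{18}
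$$

Hence $u=\operatorname{soft}_\Lambda(\Lambda\zeta-a-p)\in H^1(\Omega)$, and so $w\in H^1(\Omega)$. We may therefore differentiate $J$ along rotations of $w$. Its invariance gives $\int(\zeta-\varsigma)\mathcal Rw=0$.

Since $\zeta$ is radial and $\nabla u=0$ almost everywhere on $\{u=0\}$, we also have $\int(\zeta-\varsigma)\mathcal Ru=\int\mathcal R(\zeta u-|u|)=0$. Subtracting and using (13) gives

$$
\int_D(1-\varsigma)\,\chi\,(\mathcal Rh)(\vartheta)\,dx=0. \tag{19}
$$

It remains to locate the part of $D$ where $\varsigma<1$. There $w\le a$, and (18) gives $-p<w\le a$. Where $\varsigma=1$, it gives $-p=w\ge a$. Up to a null set, the part in question is thus $\{x\in D:a+p>0\}$.

By Proposition 3.6(ii) and (9), for small $\nu$,

$$
\|p+w^e\|_{L^\infty(D)}\le\|p(w)-p(w^e)\|_\infty\le C\|w-w^e\|\le Ch(e)^{7/4}\le\tfrac14h(e).
$$

By (15), the set $\{x\in D:a+p>0\}$ therefore contains a neighbourhood of $r_0e$ and lies within distance $C\sqrt{h(e)}$ of this point. For suitable $C_\sharp$, its radial projection lies in the cap (17). If $\mathcal Rh$ were positive on the cap, the integral (19) would be positive. ■

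## 5. The cluster set of the iterates

The shifted iterates $w_k=u_k+a$ satisfy (4) with $\Phi=\Phi_a$. We assume $2C_*\nu^7<E_*$ and consider the bounded open set

$$
T=\{w\in H:\ E_a(w)<E_*,\ \ E_a(w)<2C_*h(e(w))^{7/2}\}.
$$

It contains $\tilde w^e$ whenever $h(e)>0$.

**Lemma 5.1 (Trapping):** *Let $\nu$ be small and $h$ admissible. Suppose that $\{w_k\}$ satisfies (4) for $\Phi_a$ with $0<t\le1$, and that $w_0\in T$. Then $w_k\in T$ for all $k$. The path joining the successive points $e_k=e(w_k)$ by shortest arcs stays in $\{h>0\}$. With $\Gamma=9(2C_*^2)^{2/7}$, it satisfies*

$$
h(e'')\le\Gamma h(e')\quad\text{whenever $e'$ precedes $e''$ on the path.} \tag{20}
$$

**Proof:** Write $E_k=E_a(w_k)$, $h_k=h(e_k)$ and $\Delta_k=\|w_{k+1}-w_k\|$. Since $E_k<E_*$ for all $k$, we have $|\xi(w_k)|\ge s_*/2$. Hence $|e_{k+1}-e_k|\le4\Delta_k/s_*$.

Suppose that $w_k\in T$ but $E_{k+1}\ge2C_*h_{k+1}^{7/2}$. Then (14) and (4) give

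$$
E_{k+1}\le8C_*\Delta_k^2/t^2,\qquad E_k\ge E_{k+1}+\Delta_k^2/(2t).
$$

For $y\ge0$, the function $x\mapsto\sqrt{x+y}-\sqrt x$ is nonincreasing. Therefore

$$
\sqrt{E_k}-\sqrt{E_{k+1}}\ge\frac{\Delta_k}t\Big(\sqrt{8C_*+t/2}-\sqrt{8C_*}\Big)\ge\frac{\Delta_k}{12\sqrt{C_*}} .
$$

On the other hand, $h^{7/4}$ has Lipschitz constant at most $7\nu/2$, so

$$
\sqrt{E_k}-\sqrt{E_{k+1}}<\sqrt{2C_*}\,\big(h_k^{7/4}-h_{k+1}^{7/4}\big)\le\frac{14\sqrt{2C_*}}{s_*}\,\nu\,\Delta_k .
$$

For small $\nu$, independently of $t$, these inequalities contradict each other. Thus all iterates lie in $T$, and in particular $h_k>0$.

For $j\le k$, estimate (14) now gives

$$
h_k^{7/2}\le C_*E_k\le C_*E_j\le2C_*^2h_j^{7/2}.
$$

Moreover, $\Delta_k^2\le2E_k$ implies $|e_{k+1}-e_k|\le Ch_k^{7/4}$. Along the $k$-th arc we thus have $|\sqrt h-\sqrt{h_k}|\le C\nu h_k^{7/4}\le\frac12\sqrt{h_k}$ for small $\nu$. So $h_k/4\le h\le9h_k/4$ on this arc, and (20) follows. ■

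We now fix $\nu$. Because $\Gamma$ does not depend on $h$, we can choose a height whose ridges exceed this factor. We regard $\mathbb C$ as a subset of $\mathbb S$ by stereographic projection.

**Lemma 5.2 (A spiral valley):** *Let $O\subset\mathbb C$ be a bounded simply connected domain. There are an admissible $h$ with zero set $\partial O$ and a number $h_*>0$ such that:*

*(a) If $e\in O$ and $h(e)\le h_*$, then $\mathcal Rh>0$ on the cap (17) for some infinitesimal rotation $\mathcal R$.*

*(b) Every continuous path $[0,\infty)\to O$ that satisfies (20), and along which $h\to0$, accumulates at each point of $\partial O$.*

**Proof:** In this proof, constants may depend on $O$. Let $\psi$ map $O$ conformally onto the unit disc, and let $\Psi=\psi^{-1}$. Put

$$
\ell=\frac1{1-|\psi|^2},\qquad\theta=\arg\psi,\qquad M=3\pi+\log\Gamma+1 .
$$

On $O$ define

$$
h=\varepsilon\exp\big(-\ell+M|\psi|\sin(\ell-\theta)\big).
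$$

This is smooth on $O$, since $|\psi|\sin(\ell-\theta)=\operatorname{Im}(\bar\psi\exp(i\ell))$. Outside $O$ put $h=\varepsilon g^2$, where $g\in C^\infty(\mathbb S)$ has zero set $\bar O$.

The Koebe distortion and one-quarter theorems [20, Chapter 1] give

$$
C^{-1}\ell^{-1}\le|\Psi'\circ\psi|\le C\ell^3,\qquad\operatorname{dist}(\cdot,\partial O)\ge C^{-1}\ell^{-2}.
$$

By Cauchy's estimates, every derivative of $\psi$, $\ell$ and $\log h$ is bounded by a polynomial in $\ell$. Since $\ell\to\infty$ at $\partial O$, the function $\sqrt h|_O$ and all its derivatives tend to zero there. Its extension by zero is therefore smooth. Consequently $h\in C^\infty(\mathbb S)$, and $h$ is admissible for small $\varepsilon>0$.

(a) Near the unit circle we use $(\ell,\theta)$ as coordinates in the disc. There the vector field $\partial_\ell+\partial_\theta$ has Euclidean length at most $2$, and the derivative of $\log h$ along it is $-1+O(\ell^{-2})$. Transferring this to $O$ gives $|\nabla\log h|\ge C^{-1}\ell^{-3}$ for large $\ell$.

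Choose $\mathcal R$ with a unit axis so that its velocity at $e$ is the unit vector along $\nabla h(e)$. The cap (17) has radius $O(\exp(-\ell(e)/2))$. For large $\ell(e)$, it lies in $O$, and $\ell\le2\ell(e)$ holds on it. The oscillation of $\mathcal R\log h$ on the cap is then exponentially small in $\ell(e)$, whereas its value at $e$ is at least $C^{-1}\ell(e)^{-3}$. So $\mathcal Rh>0$ on the cap. Finally, $\ell(e)$ is large whenever $h(e)$ is small.

(b) Along the path, $\ell\to\infty$. Discard an initial part so that $|\psi|\ge1/2$, and choose $\theta$ continuously. Suppose that $\theta$ eventually stays in an interval of length $2\pi$. Then $\ell-\theta\to\infty$. For large $j$, the path therefore passes from a point with $\ell-\theta=2\pi j-\pi/2$ to a later point with $\ell-\theta=2\pi j+\pi/2$. Between these points $\ell$ increases by at most $3\pi$. Thus $\log h$ increases by at least $M-3\pi>\log\Gamma$, contradicting (20).

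Hence $\theta$ takes every value modulo $2\pi$ at arbitrarily late times. Every radial limit of $\Psi$ is therefore an accumulation point of the path.

Every point of $\partial O$ that is the endpoint of an arc in $O$ is a radial limit of $\Psi$. Indeed, the image of the arc under $\psi$ ends at a point of the unit circle, and $\Psi$ has the same limit along the radius as along that image [20, Chapter 2]. Such endpoints are dense in $\partial O$, because they include the boundary points nearest to points of $O$. Since the set of accumulation points is closed, (b) follows. ■

We can now state and prove the main result.

**Theorem 5.3 (Nonconvergence of SALMIN):** *Let $\Omega$ and $c$ be as in Section 2, $\alpha\ge\alpha_0$ and $\beta\ge\beta_0(\alpha)$. For every bounded simply connected domain $O\subset\mathbb C$ there are $f,y_d\in C_c^\infty(\Omega)$, a nonempty open set $U\subset L^2(\Omega)$ and $L>0$ with the following properties.*

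*(1) The set $\mathcal M$ of globally optimal controls of problem (1) is homeomorphic to $\partial O$.*

*(2) For all $u_0\in U$, $q^0\ge L$ and $\tau>0$, the SALMIN sequence is relatively compact in $L^2(\Omega)$, and its set of cluster points is exactly $\mathcal M$.*

*In particular, $\varphi(u_k)\to\min\varphi$, but $\{u_k\}$ converges neither weakly in $L^2(\Omega)$ nor in $H^{-1}(\Omega)$. The KL property fails at every point of $\mathcal M$.*

**Proof:** Take $h$ from Lemma 5.2, the kink (13) and the data (5). Theorem 4.3 gives $\mathcal M=\{w^e-a:e\in\partial O\}$, which is assertion (1). Put

$$
U=\{w-a:\ w\in T,\ e(w)\in O,\ h(e(w))<h_*/\Gamma\}.
$$

This set is open and bounded, and it is nonempty by Proposition 4.2(a). Take $L$ from Lemma 2.1, which gives relative compactness.

By Lemma 5.1, all $w_k=u_k+a$ lie in $T$. The path through the $e_k$ avoids $\partial O$, so it stays in $O$, and $h<h_*$ along it.

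Let $w$ be a cluster point of $\{w_k\}$, and let $e=e(w)\in\bar O$. By Lemma 2.1 and continuity,

$$
0\in\partial\Phi_a(w),\qquad E_a(w)\le2C_*h(e)^{7/2}<E_*,\qquad h(e)\le h_* .
$$

If $e\in O$, Lemmas 4.4 and 5.2(a) contradict each other. Hence $e\in\partial O$ and $E_a(w)=0$. Thus all cluster points of $\{u_k\}$ belong to $\mathcal M$, and both $E_a(w_k)$ and $h(e_k)$ tend to zero.

By (20), $h\to0$ along the entire path. By Lemma 5.2(b), the path accumulates at every $e\in\partial O$. So does $\{e_k\}$, because $|e_{k+1}-e_k|\to0$. Since $\|w_k-w^{e_k}\|\to0$ by (9), every point of $\mathcal M$ is a cluster point of $\{u_k\}$. This proves assertion (2).

As $\partial O$ has more than one point, the sequence has no limit in either of the weaker topologies. By Remark 2.2, the KL property cannot hold at any of its cluster points. ■

**Example 5.4:** If $O$ is a disc, the optimal controls form a closed curve, and the iterates return arbitrarily close to each of its points infinitely often. If $O$ is the domain enclosed by a Warsaw circle, the cluster set is not even locally connected. In both cases, SALMIN with a large penalty factor converges for every discretization of the kind described in Remark 2.2.

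**Remark 5.5 (Other cost parameters):** For $R,\rho>0$, the substitution $\tilde u(x)=\rho u(x/R)$, $\tilde y(x)=\rho R^2y(x/R)$ transforms (1) into a problem of the same form on $B_R$. Its coefficient is $\rho^{-2}R^{-6}c(x/R)$, and its cost parameters are $R^4\alpha$ and $\rho R^4\beta$. The SALMIN iterates correspond to each other if $q^0$ is multiplied by $R^4$. Hence Theorems 4.3 and 5.3 hold for any prescribed positive cost parameters, on a suitable ball and with a suitably scaled coefficient.

## 6. Conclusion and outlook

For the model problem of [4], statements about cluster points cannot in general be improved to convergence of the whole sequence. This remains so with the Laplacian, a monotone cubic nonlinearity and smooth data, and even when all cluster points are global minimizers. The KL property is therefore a real assumption in sparse elliptic control, although the discretizations in Remark 2.2 have it automatically. The proof uses the algorithm only through Lemma 2.1, so it applies to every method with the properties stated there.

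The failure occurs for an open set of starting points, but our data are special, and we make no claim about perturbations of $f$ and $y_d$. The construction also needs $c$ to vanish on the shell where the kink is moved, and it uses flat cut-off functions and the two-sphere. It leaves open whether the iterates always converge for $c\equiv1$, for analytic data, or in space dimensions one and two.

## References

[1] Attouch H, Bolte J, Svaiter BF. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math Program. 2013;137:91–129.

[2] Palis J, de Melo W. Geometric theory of dynamical systems. New York: Springer; 1982.

[3] Absil P-A, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim. 2005;16(2):531–547.

[4] Walther A, Weiß O, Griewank A, Schmidt S. Nonsmooth optimization by successive abs-linearization in function spaces. Appl Anal. 2020. DOI:10.1080/00036811.2020.1738397.

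[5] Stadler G. Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. Comput Optim Appl. 2009;44(2):159–181.

[6] Casas E, Herzog R, Wachsmuth G. Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. SIAM J Optim. 2012;22(3):795–820.

[7] Azmi B, Bernreuther M. On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems. arXiv:2303.01878.

[8] Natemeyer C, Wachsmuth D. A proximal gradient method for control problems with nonsmooth and nonconvex control cost. arXiv:2007.11426.

[9] Frankel P, Garrigos G, Peypouquet J. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J Optim Theory Appl. 2015;165:874–900.

[10] Chill R, Mildner S. The Kurdyka–Łojasiewicz–Simon inequality and stabilisation in nonsmooth infinite-dimensional gradient systems. arXiv:1609.09337.

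[11] Khanh PD, Khoa VVH, Mordukhovich BS, Tran DB, Vo NV. Inexact DC algorithms in Hilbert spaces with applications to PDE-constrained optimization. arXiv:2601.06622.

[12] Poláčik P, Rybakowski KP. Nonconvergent bounded trajectories in semilinear heat equations. J Differ Equ. 1996;124:472–494.

[13] Poláčik P, Simondon F. Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains. J Differ Equ. 2002;186:586–610.

[14] Park S, Pego RL. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281.

[15] Pighin D. Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485.

[16] Jiménez López V, Llibre J. A topological characterization of the $\omega$-limit sets for analytic flows on the plane, the sphere and the projective plane. Adv Math. 2007;216:677–710.

[17] Simon L. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. Ann Math. 1983;118:525–571.

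[18] Chill R. On the Łojasiewicz–Simon gradient inequality. J Funct Anal. 2003;201:572–601.

[19] Osserman R. On the inequality $\Delta u\ge f(u)$. Pacific J Math. 1957;7:1641–1647.

[20] Pommerenke C. Boundary behaviour of conformal maps. Berlin: Springer; 1992.
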